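# An infinite cascade of phase transitions in the training of Energy-based models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based models acquire their modes through a cascade of phase transitions, usually read as the successive discovery of the principal components and clusters of the data. We prove that the cascade needs neither clusters nor more than one component. We study likelihood gradient ascent for Boltzmann machines with interactions of all orders, a dynamics shared by wide neural-network energies in the kernel regime, and derive its thermodynamic limit for all training times. On data with a single principal component, the model is always a finite mixture of pure states. It undergoes infinitely many transitions as soon as the amplitude of that component takes infinitely many values. We then determine the law of this cascade. The number of modes is asymptotic to an explicit multiple of $\log t$, the modes equidistribute according to an electrostatic equilibrium measure, and the loss and the free-energy barriers decay with an explicit exponent. For weak signals we resolve the steps: the model passes through the successive Gaussian quadrature rules of the data, by transitions that are alternately critical and first order. For $d$ features we obtain arbitrarily long cascades, with order $k^d$ modes at stage $k$.

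## 1 Introduction

An energy-based model starts training as a featureless distribution and develops modes as it learns. Bachtis, Biroli, Decelle and Seoane [1] described this process for the Restricted Boltzmann Machine (RBM) as a cascade of phase transitions, one for each principal direction of the data. They analyzed data made of two or four point-like clusters, observed longer cascades numerically, and suggested that the phenomenon extends to more expressive models. The cascade is now used to build hierarchical clusterings [3] and annealing paths for sampling [4].

This leaves open what governs the cascade. Does it occur in expressive models? Does it end? How many modes are present at time $t$, and are they modes of the data?

We answer these questions for a class of models that includes wide networks in the kernel regime. We keep the data model of [1], except that each pattern may appear with a random amplitude. Our main result, Theorem 3, is that a single pattern with a continuously distributed amplitude produces a cascade that never ends. The number of modes at time $t$ is

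$$k(t)=(1+o(1))\,\frac{\log t}{2(\Lambda+\Lambda_1)},$$

where $\Lambda$ and $\Lambda_1$ are two values of an explicit electrostatic potential. This holds in particular for a uniform amplitude, where the data have no clusters at all. The modes are then created by training, which approximates a continuous distribution by finer and finer quadrature rules.

## 2 Related work

The link between RBM training and principal components was developed in [2], and the resulting transitions were studied in [1]. Rigorous high-dimensional dynamics are known for RBMs with finitely many hidden units on spiked data [5]. Cascades have also been derived, by dynamical mean-field theory, for spherical pairwise machines [6]. In these works the transitions are attached to eigenvalues of the data covariance. We know of no earlier proof of an infinite cascade during likelihood training, or of a law for the number of modes.

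The closest static picture is that of Decelle and Furtlehner [7]. They observed that fitting low-dimensional data amounts to matching the entropy function on the data while staying below it elsewhere. We analyze the gradient flow of this one-sided approximation problem. The flow is a continuous-time relative of herding, which Welling obtained as a zero-temperature limit of likelihood training [8], and whose connection with kernel quadrature is known [9, 10].

Several ideas come from other settings. Analyticity forces discrete optimizers in channel capacity [11] and in rate-distortion theory, where Rose described the associated transitions [12]. Zero counting gives logarithmic bounds on the size of maximum-likelihood mixtures [13]. Those results concern optimizers and not training trajectories. Blaschke products and Green potentials are classical tools for approximating analytic functions [14, 15], and one-sided approximation is classically tied to Gaussian quadrature [16]. Our thermodynamic limit uses convex gradient flows [17] and the principle that convergence of energies gives convergence of speeds [18].

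## 3 Definition of the model

**The machine.** Let $v\in\{\pm1\}^N$. Fix summable numbers $\kappa_j>0$ for $j=2,4,6,\dots$, and put $\kappa(x)=\sum_j\kappa_jx^j$. The index $j$ is always even. We consider the higher-order Boltzmann machine [19]

$$p_\theta(v)=Z_\theta^{-1}e^{NF_\theta(v)},\qquad F_\theta(v)=\langle\theta,\phi(v)\rangle,\qquad \phi(v)=\Big(\sqrt{\kappa_j}\,(v/\sqrt N)^{\otimes j}\Big)_j .$$

All couplings start at zero and follow gradient ascent of the log-likelihood per site:

$$\dot\theta=\langle\phi\rangle_{\rm data}-\langle\phi\rangle_{p_\theta},\qquad\text{so that}\qquad \partial_tF(v)=\Big\langle\kappa\big(\tfrac{v^\top v'}N\big)\Big\rangle_{v'\sim\rm data}-\Big\langle\kappa\big(\tfrac{v^\top v'}N\big)\Big\rangle_{v'\sim p_\theta}. \tag{1}$$

The second equation is also the training equation of an infinitely wide fully connected network with zero initial output, where $\kappa$ is the tangent kernel [20]. A two-layer ReLU network has $\kappa(x)=x+(\sqrt{1-x^2}+2x\arcsin x)/\pi$ [21], whose even coefficients are positive and of order $j^{-3/2}$. Constant and odd terms of $\kappa$ have no effect when training on a spin-flip symmetric distribution, so we omit them.

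**The data.** Split the sites into $d$ blocks of sizes $\alpha_bN$, with fixed rational $\alpha_b>0$, and fix a pattern $\xi\in\{\pm1\}^N$. Let $D$ be a probability measure on $[-r,r]^d$, with $0<r<1$, that is symmetric under $z\mapsto-z$. To generate a sample, draw $z\sim D$, then draw independent spins with mean $z_b\xi_i$ in block $b$.

For $d=1$ and two atoms, this is the large-$N$ form of the Mattis data of [1]. Their two correlated patterns correspond to $d=2$ and four atoms. For $d=1$ and any $D$, the covariance is a multiple of the identity plus one spike.

The data average in (1) may be taken over this distribution or over $M$ independent samples. In the second case we let $M\to\infty$ with $N$ at any rate, and limits hold in probability.

**Order parameters.** Let $m_b(v)$ be the average of $\xi_iv_i$ over block $b$. On $[-1,1]^d$ define $x\cdot y=\sum_b\alpha_bx_by_b$ and the entropy cost

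$$I(x)=\sum_b\frac{\alpha_b}2\sum_\pm(1\pm x_b)\log(1\pm x_b)=\sum_jI_j\sum_b\alpha_bx_b^j,\qquad I_j=\frac1{j(j-1)} .$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K_x(y)=\kappa(x\cdot y)$, and write $K\nu=\int K_x\,d\nu(x)$. We ignore additive constants in $\mathcal H$, so it contains all even polynomials. Homogeneous parts of different degrees are orthogonal. For $d=1$, we have $\|\sum a_jx^j\|^2=\sum_{j\ge2}a_j^2/\kappa_j$.

For $f\in\mathcal H$, define the free-energy landscape and the loss by

$$U_f=I-f-\min_{[-1,1]^d}(I-f)\ \ge 0,\qquad L(f)=\int U_f\,dD .$$

The function $L$ is convex and Lipschitz.

## 4 Theory of learning dynamics for data with continuous features

We state the results here and prove them in Appendices A–E.

### 4.1 Following the training through its transitions

Let $f_t$ be the subgradient flow of $L$ from $f_0=0$, and write $U_t=U_{f_t}$.

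**Theorem 1 (thermodynamic limit).** *For each $t$, a unique measure $\nu_t$ minimizes $\|K(D-\nu)\|$ among the symmetric probability measures carried by $\{U_t=0\}$. The right derivative of $f_t$ is $K(D-\nu_t)$, and $\nu_t\to D$ weakly as $t\to\infty$. For the machine trained by (1), as $N\to\infty$:*

*(a) For every $t$, $-N^{-1}\log p_{\theta_t}(m(v)=x)-U_t(x)\to0$ uniformly over attainable $x$, and $N^{-1}\mathrm{KL}(p_{\rm data}\|p_{\theta_t})\to L(f_t)$.*

*(b) For all $t$ outside a countable set, the law of $m(v)$ under $p_{\theta_t}$ converges to $\nu_t$.*

A landscape alone does not determine the weights of coexisting phases. Part (b) shows that training selects them.

Following [1], we call the atoms of $\nu_t$ *lumps*. Let $k(t)$ be the cardinality of the support of $\nu_t$. A *transition* is a time at which $k$ is not locally constant.

### 4.2 Learning one feature through infinitely many phase transitions

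**Theorem 2 (dichotomy).** *Let $d=1$. Then $k(t)\le C\log(2+t)$ for all $t$. If $D$ has finite support, $k$ is bounded. Otherwise $k(t)\to\infty$, and there are infinitely many transitions.*

The infinite cascade is visible as a loss of analyticity. The Hankel determinant of size $q+1$ formed from the moments of $\nu_t$ vanishes exactly when $k(t)\le q$. On any bounded time interval one such determinant vanishes identically, and it later becomes positive. Hence the moments are not all analytic on any half-line.

To find the law of the cascade we make two assumptions.

**(H1)** $\kappa_j^{1/j}\to R^{-2}$ for some $1\le R<\infty$. The ReLU kernel has $R=1$.

**(H2)** The support $E$ of $D$ is a finite union of intervals of positive length, and $D(J)\ge c|J|^C$ for all intervals $J\subset E$, with fixed $c,C>0$.

Regard $E$ as a conductor inside the grounded disk $\Omega=\{|z|<R\}\subset\mathbb C$. Its *Green equilibrium measure* $\mu$ is the unique probability measure on $E$ whose potential

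$$V(z)=\int\log\left|\frac{R^2-xz}{R(z-x)}\right|d\mu(x)$$

is constant on $E$. Call this constant $\Lambda$, and put $\Lambda_1=V(1)\in[0,\Lambda)$. Let $\Gamma(t)$ be the largest value of $U_t$ on the part of $E$ that lies between the two extreme lumps. It is the highest barrier between lumps inside the support of the data.

**Theorem 3 (law of the cascade).** *Let $d=1$ and assume (H1) and (H2). As $t\to\infty$:*

*(a) $\displaystyle\frac{k(t)}{\log t}\to\frac1{2(\Lambda+\Lambda_1)}$.*

*(b) The uniform distribution on the lumps converges weakly to $\mu$.*

*(c) Both $L(f_t)$ and $\Gamma(t)$ equal $t^{-\beta+o(1)}$, where $\displaystyle\beta=\frac{\Lambda-\Lambda_1}{\Lambda+\Lambda_1}$.*

These laws depend on the architecture only through $R$, and on the data only through $E$. The density of the data sets the weights of the lumps but not their limiting distribution of positions.

For $E=[-r,r]$, the classical formulas [15, §II.5] are

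$$d\mu\propto\frac{dx}{\sqrt{(r^2-x^2)(R^4-r^2x^2)}},\qquad \Lambda=\frac{\pi\mathsf K'}{4\mathsf K},$$

where $\mathsf K,\mathsf K'$ are the complete elliptic integrals of modulus $r^2/R^2$. The ReLU model therefore has $k(t)\sim\frac{2\mathsf K}{\pi\mathsf K'}\log t$ and $\beta=1$.

The lumps obstruct sampling. By Theorem 1(a), the magnetizations within $2/N$ of the top of the barrier have probability $e^{-N\Gamma(t)+o(N)}$, while each side has probability $e^{-o(N)}$. Every reversible single-spin-flip chain thus has relaxation time at least $e^{N\Gamma(t)-o(N)}$. This happens even for uniform $D$, when the data themselves have no extensive barrier.

The proof of Theorem 3 balances two constraints. Late in training the gradient is small, so $\nu_t$ is an accurate quadrature rule for $D$ and must have many nodes. But every node is a double zero of $U_t$, and the singularity of the entropy at $x=\pm1$ limits how many zeros $U_t$ can have. Only the distribution $\mu$ satisfies both constraints.

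### 4.3 Resolving the steps of the cascade

Let $D$ be the law of $\varepsilon X$, where $X\in[-1,1]$ is symmetric with infinite support. Let $P_k$ be the monic orthogonal polynomials of $X$. The $k$-point *Gauss rule* is the probability measure on the zeros of $P_k$ that shares the first $2k-1$ moments of $X$. Put $t_0=0$ and

$$t_k=\frac1{2k(2k-1)\,\kappa_{2k}\,\mathbb E[P_k(X)^2]\,\varepsilon^{2k}} .$$

**Theorem 4 (weak signal).** *Fix $k\ge1$ and $0<\delta<1$, and let $\varepsilon\to0$.*

*(a) For small $\varepsilon$ and all $t\in[(1+\delta)t_{k-1},(1-\delta)t_k]$, there are exactly $k$ lumps. Uniformly in these $t$, the measure $\nu_t$ rescaled by $1/\varepsilon$ converges to the $k$-point Gauss rule, and*

$$\varepsilon^{-2k}U_t(\varepsilon x)=I_{2k}\,(1-t/t_k)\,P_k(x)^2+o(1)$$

*locally uniformly in $x$.*

*(b) For small $\varepsilon$, the number of lumps on $[(1-\delta)t_k,(1+\delta)t_k]$ takes exactly the two values $k$ and $k+1$. Let $t^*$ be any transition inside this window. If $k$ is odd, $U_{t^*}$ has $k$ zeros, quartic at the origin and quadratic elsewhere. If $k$ is even, $U_{t^*}$ has $k+1$ zeros, all quadratic, one of them at the origin.*

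For odd $k$, the central lump splits at a Curie–Weiss critical point, where the mean-field susceptibility $1/U''$ is infinite. The case $k=1$ is the type of transition found in [1]. For even $k$, a new lump appears at the origin behind barriers of positive height, as in a first-order transition.

For example, let $X$ be uniform. To leading order, the model first has one lump at $0$, then two at $\pm\varepsilon/\sqrt3$. Next it has one at $0$ with weight $4/9$ and two at $\pm\varepsilon\sqrt{3/5}$ with weight $5/18$ each.

### 4.4 Learning multiple features

**Theorem 5.** *Let $d\ge1$.*

*(a) Every line through the origin meets the support of $\nu_t$ in at most $C\log(2+t)$ points, with $C$ depending only on $r$ and $\kappa(1)$. In particular, this support has Lebesgue measure zero.*

*(b) If (H1) holds and $D$ has a density bounded below on some open set, then $k(t)\ge c(\log t)^d$ for large $t$.*

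*(c) Let $D$ be the law of $\varepsilon X$, where $X\in[-1,1]^d$ is symmetric and no nonzero polynomial vanishes on its support. For each fixed $k$ and all small $\varepsilon$, the measure $\nu_t$ at time $t=\varepsilon^{-(2k+1)}$ consists of at least $\binom{k+d}d$ and at most $(2k+1)^d$ lumps.*

By (c), the number of transitions tends to infinity as $\varepsilon\to0$, although the covariance has only $d$ spikes.

**Extensions and limitations.** The gradient in (1) is exact, and $N\to\infty$ is taken before $t\to\infty$. The results do not cover finite-length Monte Carlo estimates of the gradient. They also do not cover architectures whose kernel changes during training, including the binary RBM. For $d\ge2$ at fixed signal strength, we have not proved that $k(t)$ is finite. In Theorem 4(b) we classify all transitions in a window without proving that there is only one.

## 5 Conclusions

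The cascade of [1] occurs in energy-based models of unlimited expressive power, and there it is not limited by the number of principal components or clusters. One continuous feature produces infinitely many transitions. Their mechanism is quadrature, and the asymptotic number of modes, their positions and the barrier exponent all follow from one electrostatic problem. In these models, a mode that appears during training is therefore not by itself evidence of a cluster. Theorems 3 and 4 describe what the cascade looks like when there are no clusters to find.

## A The thermodynamic limit: proof of Theorem 1

### A.1 The limiting flow

We use the following result [17, Theorems 3.1 and 3.2]. A continuous convex function $L$ on a Hilbert space has, from each starting point, a unique Lipschitz flow with $\dot f_t\in-\partial L(f_t)$ almost everywhere. Its right derivative exists at every $t$ and is minus the element of least norm in $\partial L(f_t)$. The norm $s(t)$ of this element is nonincreasing, and $\frac d{dt}L(f_t)=-s(t)^2$ almost everywhere.

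In our case $L(f)=\max_x[\langle f,K_x\rangle-I(x)]-\langle f,KD\rangle+\int I\,dD$, and $x\mapsto K_x$ is continuous on a compact set. The subdifferential of such a maximum is the closed convex hull of the active gradients. Thus $\partial L(f)$ consists of the vectors $K(\nu-D)$, with $\nu$ a probability measure on $\{U_f=0\}$.

Since $K_{-x}=K_x$, we may take $\nu$ symmetric. Then $K\nu$ determines all its moments, and hence $\nu$. This gives the unique measure $\nu_t$ and the formula for $\dot f_t$. For $h\in\mathcal H$ it follows that

$$\langle h,f_t\rangle=\int_0^t\!\!\int h\,d(D-\nu_{t'})\,dt',\qquad \Big|\int h\,d(D-\nu_t)\Big|\le\|h\|\,s(t). \tag{2}$$

As $s(t)^2\le L(0)/t$, all moments of $\nu_t$ converge to those of $D$. So $\nu_t\to D$.

For $p\in\mathcal H$, the function $f_t-p$ equals $U_p-U_t$ up to a constant. Therefore

$$\frac d{dt}\tfrac12\|f_t-p\|^2=L(p)-L(f_t)-\int U_p\,d\nu_t . \tag{3}$$

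For $t>t_*\ge0$, set $W^2=\|f_{t_*}-p\|^2+2(t-t_*)L(p)$. Integrating (3) and using that $L(f_t)$ decreases gives the first two of the bounds

$$\|f_t-p\|\le W,\qquad L(f_t)\le\frac{W^2}{2(t-t_*)},\qquad s(t)\le\frac{\sqrt2\,W}{t-t_*}. \tag{4}$$

For the third, note that $\frac12(t-t_*)s(t)^2$ is at most the loss at the midpoint of $[t_*,t]$.

### A.2 Finite systems

Assume $\xi_i=1$, by a change of signs, and consider first the exact data average. Equation (1) is the gradient flow of the smooth convex function

$$\ell_N(\theta)=N^{-1}\log(2^{-N}Z_\theta)-\langle F_\theta\rangle_{\rm data}.$$

Its speed $s_N(t)$ is nonincreasing and at most $2\sqrt{\kappa(1)}$. By uniqueness, $\theta_t$ is invariant under permutations within blocks.

Let $\hat x\in\mathbb R^N$ equal $x_b$ on block $b$. The map $K_x\mapsto\phi(\hat x)$ extends to an isometry $\iota$ from $\mathcal H$ into the invariant parameters, and $\iota^*\phi(v)=K_{m(v)}$. Let $\bar\phi(v)$ be the average of $\phi(\pi v)$ over block permutations $\pi$. Then

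$$\|\bar\phi(v)-\iota K_{m(v)}\|^2=\mathbb E_\pi\,\kappa(v^\top\pi v/N)-\kappa(m(v)\cdot m(v)).$$

The overlap $v^\top\pi v/N$ has mean $m(v)\cdot m(v)$ and variance $O(1/N)$. So this expression tends to zero uniformly in $v$. Consequently

$$F_\theta(v)=(\iota^*\theta)(m(v))+o(1),$$

uniformly in $v$ and over bounded sets of invariant $\theta$.

Balls of $\mathcal H$ are equicontinuous, and the law $D_N$ of $m(v)$ under the data tends to $D$. Stirling's formula therefore gives, with the same uniformity,

$$\ell_N(\theta)=L(\iota^*\theta)-\int I\,dD+o(1).$$

By convexity, locally uniformly in $t$,

$$\frac d{dt}\tfrac12\|\theta_t-\iota f_t\|^2\le\big[\ell_N(\iota f_t)-\ell_N(\theta_t)\big]+\big[L(\iota^*\theta_t)-L(f_t)\big]=o(1).$$

Hence

$$\max_v|F_{\theta_t}(v)-f_t(m(v))|\to0,\qquad \ell_N(\theta_t)\to L(f_t)-\int I\,dD. \tag{5}$$

Stirling's formula now gives the first claim in (a). The mutual information between $z$ and $v$ is at most $d\log(N+1)$, because $m(v)$ is sufficient for $z$. So the entropy per site of the data tends to $\log2-\int I\,dD$, which gives the second claim.

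The functions $t\mapsto\ell_N(\theta_t)$ are convex. By (5), their derivatives converge at each continuity point $t>0$ of $s$, so $s_N(t)\to s(t)$ there. Let $\nu^N$ be the law of $m(v)$ under the model at such a time, and let $\nu$ be a limit point. It is symmetric, and by (a) it is carried by $\{U_t=0\}$. Also

$$\|K(D_N-\nu^N)\|=\|\iota^*\dot\theta_t\|\le s_N(t).$$

Thus $\|K(D-\nu)\|\le s(t)$, which forces $\nu=\nu_t$. This proves (b).

Using $M$ samples adds to the drift a constant vector $e$ with $\mathbb E\|e\|^2\le\kappa(1)/M$. By monotonicity of $\nabla\ell_N$, this moves $\theta_t$ by at most $t\|e\|$. So (5) holds in probability, for both the exact and the empirical loss. The rest of the argument applies unchanged, with $D_N$ the empirical law. ∎

## B Counting the lumps: proof of Theorems 2 and 5(a)

Fix $\omega$ with $\max_b|\omega_b|=1$, taking $\omega=1$ when $d=1$. Write

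$$U_t(x\omega)=\sum_{j\ge0}u_j(t)\,x^j,\qquad -1\le x\le1 .$$

We will repeatedly use the following consequence of Rolle's theorem.

**(R)** If $u_j>0$ for all $j\ge2k$, the derivative of order $2k$ is positive on $(-1,1)$. The function then has at most $2k$ zeros there, counted with multiplicity. Being nonnegative, it has at most $k$ distinct zeros there.

Apply (2) to $h(y)=\kappa_j(\omega\cdot y)^j\ge0$. Dropping the $\nu_{t'}$ term and using Jensen's inequality gives, for $j\ge2$,

$$u_j(t)\ge\big(I_j-t\,\kappa(1)\,r^j\big)\sum_b\alpha_b\omega_b^j . \tag{6}$$

The bracket is at least $I_j/2$ for $j\ge C\log(2+t)$. Since $\sum jI_j=\infty$, the derivative of $U_t(x\omega)$ tends to $+\infty$ as $x\uparrow1$. So $x=\pm1$ are not zeros. Now (R) proves Theorem 5(a) and the upper bound in Theorem 2.

Let $d=1$. A weak limit of measures with at most $q$ atoms has at most $q$ atoms. Since $\nu_t\to D$, infinite support of $D$ implies $k(t)\to\infty$.

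For the converse, note that if $h\in\mathcal H$ and $h(x)\le x^j$ on $[-1,1]$, then (2) gives

$$\frac{I_j-u_j(t)}{\kappa_j}=\langle x^j,f_t\rangle\le t\int(x^j-h)\,dD+\|h\|\,\|f_t\|. \tag{7}$$

Suppose $D$ has $q$ atoms. Consider Hermite interpolation of degree less than $2q$, with a double node at each atom. If an even function has a nonnegative derivative of order $2q$, its interpolant is even and lies below it.

The interpolant $p$ of $I$ therefore has $L(p)=0$, and (4) bounds $\|f_t\|$ uniformly in $t$. The interpolant $h$ of $x^j$ satisfies $\int(x^j-h)\,dD=0$ and $\|h\|\le Cjr^{j-1}$. By (7), $u_j(t)>0$ for all $j$ beyond a threshold independent of $t$. So (R) bounds $k(t)$. ∎

## C The law of the cascade: proof of Theorem 3

Here $d=1$, $r=\max E$ and $t\to\infty$. Choose an even integer $n=n(t)$ with

$$2n(\Lambda+\Lambda_1)=\log t+O(1).$$

Let $x_1<\dots<x_{k(t)}$ be the lumps, and put $\sigma_t=n^{-1}\sum_i\delta_{x_i}$. By Theorem 2 these measures have bounded mass. Parts (a) and (b) together say that $\sigma_t\to\mu$.

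### C.1 Tools

Write $g_\rho(z,x)=\log\big|(\rho^2-xz)/(\rho(z-x))\big|$. We use three standard facts [15].

**(P1)** The measure $\mu$ is symmetric and has support $E$. The potential $V$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$. On the connected set $\Omega\setminus E$ it is harmonic, with $0<V<\Lambda$.

**(P2)** If measures $\sigma^{(i)}$ on $[-1,1]$ converge weakly to $\sigma$, and $z_i\to z$ with $|z|<\rho$, then $\liminf_i\int g_\rho(z_i,x)\,d\sigma^{(i)}\ge\int g_\rho(z,x)\,d\sigma$.

**(P3)** If $G$ is bounded and analytic in $|z|<\rho$ and vanishes at real points $y_i$, listed with multiplicity, then $|G(z)|\le\sup|G|\cdot e^{-\sum_ig_\rho(z,y_i)}$.

Differentiating the kernel shows that $V$ is strictly decreasing on $[r,R]$. Level sets of $V$ are always taken inside $\Omega$.

Assumption (H1) and Cauchy's estimates give, for even $h$ and for $f\in\mathcal H$,

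$$\|h\|\le C_\rho\sup_{|z|<\rho}|h|\quad(\rho>R),\qquad \sup_{|z|\le\rho}|f''|\le C_\rho\|f\|\quad(\rho<R). \tag{8}$$

Finally, let $Q$ be a polynomial of degree $O(n)$, and let $w>0$ satisfy $|(\log w)'|=O(n)$ on $[-r,r]$. Then

$$\max_E|wQ|\le n^{O(1)}\int|wQ|\,dD. \tag{9}$$

To see this, take an interval $J\subset E$ of length $1/n$ containing the maximum point. The weight varies by a bounded factor on $J$. Markov's inequality gives $\max_J|Q'|\le Cn^3\max_J|Q|$. So $|Q|\ge\frac12\max_J|Q|$ on a subinterval of length $cn^{-3}$, and (H2) applies.

### C.2 Approximation from below

**Lemma 6.** *Fix $0<\lambda<\lambda'<\Lambda$. The following holds for all large $n$. Let $F$ be even, nonnegative on $[-1,1]$, and analytic near $\{V\ge\lambda\}$, with $|F|\le A$ on that set. Then there is an even $h$ with $h\le F$ on $[-1,1]$ and*

$$\|h\|\le Ae^{2n\lambda'},\qquad \int(F-h)\,dD\le Ae^{-2n(\Lambda-\lambda')}.$$

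*Proof.* Choose symmetric sets of $n$ points $y_i\in E$ whose empirical measures tend to $\mu$. Put

$$B(z)=\prod_i\frac{R(z-y_i)}{R^2-y_iz}.$$

Then $|B|=e^{-nV+o(n)}$ locally uniformly in $\Omega\setminus E$. By (P2), $\max_E|B|\le e^{-n\Lambda+o(n)}$.

Choose regular values $\lambda_1,\lambda_2$ of $V$ with $\lambda<\lambda_1<\lambda_2<\lambda'$. Let $S$ be the sum of the principal parts of $F/B^2$ at the $y_i$. It is an even rational function, real on the real axis. Outside $\{V\ge\lambda_2\}$,

$$S(z)=\frac1{2\pi i}\oint_{V=\lambda_2}\frac{F(\zeta)\,d\zeta}{B(\zeta)^2(z-\zeta)} .$$

So there is $A_1=Ae^{2n\lambda_2+o(n)}$, with the $o(n)$ independent of $F$, such that $|S|\le A_1$ outside $\{V>\lambda_1\}$ and $|F/B^2|\le A_1$ on $\{V=\lambda_1\}$. The maximum principle gives $|F/B^2-S|\le2A_1$ on $\{V\ge\lambda_1\}$.

Set $h=B^2(S-2A_1)$. On $[-1,1]\cap\{V\ge\lambda_1\}$, which contains $E$, we have $0\le F-h\le4A_1B^2$. On the rest of $[-1,1]$ we have $h\le0\le F$. This proves $h\le F$ and the integral bound.

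The function $h$ is analytic in $|z|<R^2/r$. On $|z|=\rho$, with $\rho$ slightly larger than $R$, we have $|h|\le3A_1e^{Cn(\rho-R)}$. Taking $\rho$ close enough to $R$ in (8) gives the norm bound. ∎

The function $I$ is analytic off $(-\infty,-1]\cup[1,\infty)$. For $\lambda>\Lambda_1$, the set $\{V\ge\lambda\}$ avoids these cuts. Apply the lemma to $F=I$ and let $\lambda'\downarrow\Lambda_1$. We obtain $p\le I$ with

$$\|p\|\le e^{2n\Lambda_1+o(n)},\qquad L(p)\le\int(I-p)\,dD\le e^{-2n(\Lambda-\Lambda_1)+o(n)}.$$

Then (4), with $t_*=0$, gives

$$\|f_t\|\le e^{2n\Lambda_1+o(n)},\qquad L(f_t)\le e^{-2n(\Lambda-\Lambda_1)+o(n)},\qquad s(t)\le e^{-2n\Lambda+o(n)}. \tag{10}$$

### C.3 A small gradient requires many lumps

Let $\sigma$ be a weak limit of $\sigma_t$ on $[-1,1]$ along a sequence of times. Put $V^\sigma(z)=\int g_R(z,x)\,d\sigma(x)$. Fix $\rho>R$ and define

$$B_t(z)=\prod_i\frac{\rho(z-x_i)}{\rho^2-x_iz}.$$

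The function $B_t^2$ is even, vanishes at the lumps, and has norm at most $C_\rho$ by (8). By (9), (2) and (10),

$$\max_EB_t^2\le e^{o(n)}\int B_t^2\,d(D-\nu_t)\le e^{o(n)}s(t)\le e^{-2n\Lambda+o(n)}. \tag{11}$$

Thus $\int g_\rho(z,x)\,d\sigma_t(x)$ is at least $\Lambda-o(1)$ on $E$. It is superharmonic and nonnegative on $\overline\Omega$. The minimum principle shows that it is at least $(1-o(1))V(z)$ in $\Omega$.

For nonreal $z$, pass to the limit in $t$ and then let $\rho\downarrow R$. We get $V^\sigma(z)\ge V(z)$. This extends to real $z$ by the mean-value inequality for $V^\sigma$ and the continuity of $V$.

Hence $\Xi=V^\sigma-V$ is nonnegative and superharmonic on $\Omega\setminus E$. It is either positive everywhere on that set or identically zero. In the second case $V^\sigma=V$ almost everywhere, and taking Laplacians gives $\sigma=\mu$ in $\Omega$. It remains to exclude $\Xi>0$ and, when $R=1$, to exclude mass at $\pm1$.

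### C.4 The entropy limits the lumps: the case $R>1$

Since $I''(z)=1/(1-z^2)$, the function

$$G_t(z)=(1-z^2)\,U_t''(z)=1-(1-z^2)f_t''(z)$$

extends analytically to $\Omega$, and $G_t(1)=1$.

Fix $1<\rho<R$. By (8) and (10), $|G_t|\le e^{2n\Lambda_1+o(n)}$ on $|z|\le\rho$. Each lump is a zero of $U_t$ of multiplicity at least two. By Rolle's theorem, $G_t$ has two distinct zeros in each interval $(x_i,x_{i+1})$.

The function $x\mapsto g_\rho(1,x)$ is increasing on $(-1,1)$. So (P3) at $z=1$ yields

$$2\sum_{i<k(t)}g_\rho(1,x_i)\le2n\Lambda_1+o(n).$$

Omitting one lump does not change the limit $\sigma$. Apply (P2) and let $\rho\uparrow R$, using Fatou's lemma. We obtain $V^\sigma(1)\le\Lambda_1=V(1)$. Thus $\Xi(1)=0$, and $\sigma=\mu$.

### C.5 The entropy limits the lumps: the case $R=1$

Now $\Lambda_1=0$ and the singularity lies on $\partial\Omega$. We compare normal derivatives at $1$ instead of values. The formula for $V$ extends harmonically across the unit circle. Put $\gamma=-V'(1)>0$.

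By (10), $\|f_t\|\le e^{o(n)}$. Hence $|U_t|\le e^{o(n)}$ on the closed unit disk, and $|u_j|\le e^{o(n)}$ uniformly in $j$.

**Step 1: the high coefficients stay positive.** We claim that for each $\gamma'>\gamma$ and all large $t$,

$$u_j(t)\ge I_j/2\qquad\text{for all } j\ge2\gamma'n. \tag{12}$$

By symmetry of $\mu$,

$$V(z)=\frac14\int\log\Big(1+\frac{(1-x^4)(1-|z|^4)}{|z^2-x^2|^2}\Big)d\mu(x).$$

So $V(z)\le V(|z|)$. For $r<y<1$ it follows that $\{V\ge V(y)\}\subset\{|z|\le y\}$.

Take $y$ close to $1$ and choose $\lambda'<\Lambda$ with $V(y)<\lambda'<\gamma'\log(1/y)$. Apply Lemma 6 with $F=z^j$, $\lambda=V(y)$ and $A=y^j$. Since $t=e^{2n\Lambda+O(1)}$, inequality (7) gives

$$I_j-u_j\le\kappa(1)\,y^je^{2n\lambda'+o(n)},$$

uniformly in $j$. For $j\ge2\gamma'n$ this is at most $e^{-cj}$, which proves (12).

**Step 2: a high derivative is positive near the boundary.** Fix $\gamma_0>\gamma'>\gamma$ and $\eta>0$. Put

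$$j_0=2\lceil\gamma_0n\rceil,\qquad \ell=\lceil\eta j_0\rceil,\qquad \Psi(\tau)=U_t(e^\tau)\quad(\operatorname{Re}\tau<0).$$

Then $\Psi^{(\ell)}(\tau)=\sum_ju_j\,j^\ell e^{j\tau}$. For $j<2\gamma'n$ and $-\eta\le\tau<0$,

$$\frac{j^\ell e^{j\tau}}{j_0^\ell e^{j_0\tau}}\le\Big(\frac j{j_0}\,e^{1-j/j_0}\Big)^\ell\le e^{-cn}.$$

These terms are therefore negligible against the term $j_0$. All remaining terms are positive by (12). Hence

$$\Psi^{(\ell)}(\tau)\ge e^{-o(n)}\,j_0^\ell e^{j_0\tau}>0\qquad(-\eta\le\tau<0). \tag{13}$$

By Rolle's theorem, at most $\ell$ lumps lie in $[e^{-\eta},1)$. Thus $\sigma(\{1\})\le2\eta\gamma_0$. As $\eta$ is arbitrary, $\sigma(\{\pm1\})=0$.

**Step 3: the case $\Xi>0$ is impossible.** Suppose $\Xi>0$. It then has a positive lower bound on a circle $|z|=y_0\in(r,1)$. The minimum principle gives $\Xi(z)\ge c\log(1/|z|)$ for $y_0\le|z|<1$. Also $V(e^\tau)/|\operatorname{Re}\tau|\to\gamma$ as $\tau\to0$ with $\operatorname{Re}\tau<0$. So there are $\gamma_1>\gamma$ and $\eta>0$ such that

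$$V^\sigma(e^\tau)\ge\gamma_1|\operatorname{Re}\tau|\qquad(\operatorname{Re}\tau<0,\ |\tau|\le2\eta).$$

Use Step 2 with this $\eta$ and with $\gamma<\gamma'<\gamma_0<\gamma_1$. Put $j_1=2\gamma_1n$ and $\varrho=\eta\gamma_0/\gamma_1<\eta$. Each lump is a multiple zero of $U_t$, so (P3) and (P2) give

$$|\Psi(\tau)|\le e^{j_1\operatorname{Re}\tau+o(n)}\qquad\text{uniformly on }|\tau+\eta|=\varrho .$$

Since $j_1\varrho=\ell+O(1)$, Cauchy's estimate and Stirling's formula yield

$$\Psi^{(\ell)}(-\eta)\le\ell!\,\varrho^{-\ell}e^{j_1(\varrho-\eta)+o(n)}=j_1^\ell\,e^{-j_1\eta+o(n)}.$$

The ratio of this upper bound to the lower bound (13) is $(qe^{1-q})^\ell e^{o(n)}$, where $q=\gamma_1/\gamma_0>1$. It tends to zero, a contradiction.

So $\sigma=\mu$ in this case too. This proves parts (a) and (b).

### C.6 Loss and barriers

As $\rho\downarrow R$, the difference $g_\rho(y,x)-g_R(y,x)$ tends to zero uniformly on $E\times[-1,1]$. Also $V\le\Lambda$. Given $\delta>0$, we can therefore choose $\rho$ so that

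$$\log\max_EB_t^2\ge\int\log B_t^2\,d\mu\ge-2k(t)(\Lambda+\delta).$$

Combine this with (11), (10) and $k(t)/n\to1$. We obtain

$$s(t)=e^{-2n\Lambda+o(n)}=t^{-\Lambda/(\Lambda+\Lambda_1)+o(1)}.$$

Hence $L(f_t)\ge\int_t^{2t}s^2\ge t\,s(2t)^2=t^{-\beta+o(1)}$. The matching upper bound is in (10).

The coefficients $u_j$ are uniformly $e^{O(n)}$, and $r<1$. So on $[-r,r]$, the function $U_t$ is within $t^{-2}$ of a polynomial of degree $O(n)$. This error is negligible because $\beta\le1$. By (9),

$$L(f_t)\le\max_EU_t\le e^{o(n)}L(f_t).$$

By part (b), the largest lump is at least $r-o(1)$. The set defining $\Gamma(t)$ is thus $E$ with at most two end pieces of length $o(1)$ removed. By Chebyshev's extremal inequality, a polynomial of degree $O(n)$ bounded by $1$ on an interval is bounded by $e^{o(n)}$ at relative distance $o(1)$ from it. So $\Gamma(t)=e^{o(n)}\max_EU_t$, which proves (c). ∎

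## D Weak signal with one feature: proof of Theorem 4

Let $T_k$ be the Taylor polynomial of $I$ of degree $2k$, with $T_0=0$. Then $T_k\le I$ and $L(T_k)=O(\varepsilon^{2k+2})$. Let $f^>$ denote the part of $f$ of degree greater than $2k$. We begin with two observations.

**(i)** By (6) with $r=\varepsilon$, for small $\varepsilon$ we have $u_j(t)>0$ for all $j\ge2k+2$ and all $t\le2t_k$.

**(ii)** Suppose $s(t)=o(\varepsilon^{2k-2})$. By (2) and symmetry, the moments of the rescaled $\nu_t$ up to order $2k-1$ converge to those of $X$. Its Hankel matrix of size $k$ is then positive definite, so $k(t)\ge k$.

If moreover $k(t)=k$, the monic polynomial vanishing at the rescaled lumps is orthogonal, for the rescaled $\nu_t$, to all lower degrees. Its coefficients are continuous functions of those moments, so it converges to $P_k$. The weights solve a Vandermonde system and converge too. Thus the rescaled $\nu_t$ tends to the Gauss rule, atom by atom.

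**Induction.** We prove the following statement for every $k\ge0$.

$(\mathrm S_k)$: *There is $\tau_k=(1+o(1))t_k$ with $\|f_{\tau_k}-T_k\|=o(1)$ and $s(\tau_k)=o(\varepsilon^{2k})$.*

For $k=0$, take $\tau_0=0$. Here $\nu_0=\delta_0$ and $s(0)=O(\varepsilon^2)$.

Assume $(\mathrm S_{k-1})$. Then $u_{2k}(\tau_{k-1})=I_{2k}+o(1)$. Let $\tau'$ be the first later time at which $u_{2k}=0$, or $2t_k$ if that comes first.

On $[\tau_{k-1},\tau')$, observation (i) and (R) give $k(t)\le k$. Since $s$ is nonincreasing, (ii) applies uniformly on this interval. So there are exactly $k$ lumps, and they converge after rescaling to the Gauss rule.

That rule is exact on $x^{2k}-P_k^2$ and gives zero on $P_k^2$. Therefore

$$\dot u_{2k}=-\kappa_{2k}\int x^{2k}\,d(D-\nu_t)=-\kappa_{2k}\,\varepsilon^{2k}\big(\mathbb E[P_k(X)^2]+o(1)\big)=-(1+o(1))\frac{I_{2k}}{t_k}.$$

As $\tau_{k-1}=o(t_k)$, we get $u_{2k}(t)=I_{2k}(1-t/t_k)+o(1)$ and $\tau'=(1+o(1))t_k$.

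The lumps lie in $[-2\varepsilon,2\varepsilon]$, so $\|\dot f_t^>\|=O(\varepsilon^{2k+2})$. Integrating gives $\|f_t^>\|=o(1)$ up to time $\tau'$. In particular, $U_t^{(2k)}(x)/(2k)!=u_{2k}+O(\varepsilon^2)$ for $x=O(\varepsilon)$. The Hermite remainder formula at the $k$ double zeros gives

$$U_t(x)=\big(u_{2k}(t)+O(\varepsilon^2)\big)\prod_{i=1}^k(x-x_i)^2\qquad(x=O(\varepsilon)).$$

This proves part (a) at level $k$.

By Rolle's theorem, each derivative of $U_t$ of order less than $2k$ has a zero in $[-2\varepsilon,2\varepsilon]$. Integrating the bounded derivative $U_t^{(2k)}$ gives $u_j=O(\varepsilon^{2k-j})$ for $j<2k$. Together with $u_{2k}(\tau')=0$ and the bound on $f^>$, this shows that $e:=\|f_{\tau'}-T_k\|=o(1)$.

Set $\tau_k=\tau'+\sqrt{e+\varepsilon}\;\varepsilon^{-2k}$, and apply (4) with $t_*=\tau'$ and $p=T_k$. Then $W=O(e+\varepsilon)$, and $s(\tau_k)=O(\sqrt{e+\varepsilon}\;\varepsilon^{2k})$. This proves $(\mathrm S_k)$.

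**Type of the transitions.** In the window of part (b), observation (ii) gives $k(t)\ge k$. By (i) and (R), $U_t$ has at most $2k+2$ zeros with multiplicity. So $k(t)\in\{k,k+1\}$, and both values occur by part (a).

A transition time $t^*$ is a limit of times with $k$ lumps and also of times with $k+1$ lumps, where constant sequences are allowed. One of these two counts is odd. Along that sequence, symmetry puts a lump at the origin, so $U_{t^*}(0)=0$. The zero set of $U_{t^*}$ thus has odd cardinality, equal to $k$ or $k+1$.

If $k$ is even, there are $k+1$ zeros, and the multiplicity bound makes each of them exactly double.

If $k$ is odd, there are $k$ zeros. Along the sequence with $k+1$ lumps, the lumps accumulate only on zeros of $U_{t^*}$, which lie in $(-1,1)$. By Hurwitz's theorem their total multiplicity is at least $2k+2$, and hence equal to $2k+2$. So exactly one zero is quartic and the others are double. By symmetry, the quartic zero is the origin. ∎

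## E Multiple features: proof of Theorem 5(b) and (c)

### E.1 The lower bound at fixed signal

There is nothing to prove if $k(t)=\infty$. Otherwise, counting dimensions gives a nonzero real polynomial $Q$ of degree at most $q=\lceil Ck(t)^{1/d}\rceil$ that vanishes on the lumps. Normalize its largest coefficient to have modulus $1$.

Expand $Q$ in Legendre polynomials on a cube where the density of $D$ is bounded below. Their coefficients grow at most exponentially with the degree, so $\int Q^2\,dD\ge e^{-Cq}$.

The even polynomial $h(x)=Q(x)^2+Q(-x)^2$ vanishes on the lumps, and (H1) gives $\|h\|\le e^{Cq}$. By (2), $s(t)\ge e^{-2Cq}$. Since $s(t)^2\le L(0)/t$, we get $q\ge c\log t$. This proves (b).

### E.2 The cascade at weak signal

Define $T_k$ and $f^>$ as in Appendix D. On $[-1,1]^d$,

$$I-T_k\ge c|x|^{2k+2},\qquad \|K_x^>\|\le C|x|^{2k+2},\qquad L(T_k)=O(\varepsilon^{2k+2}).$$

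By assumption, $P\mapsto\mathbb E|P(X)|$ is a norm on polynomials of bounded degree. Apply it to the rescaled Taylor polynomial of $U_f\ge0$ of degree $2l$. If $\|f\|$ is bounded, every Taylor coefficient of $U_f$ of degree $j\le2l$ is therefore

$$O\big(\varepsilon^{-j}(L(f)+\varepsilon^{2l+2})\big). \tag{14}$$

**Induction.** We prove the following for every $k\ge0$.

$(\mathrm S'_k)$: *There is $\tau_k=o(\varepsilon^{-(2k+1)})$ with $\|f_{\tau_k}-T_k\|=o(1)$.*

By (4), this statement implies

$$\|f_t-T_k\|=o(1)\ \text{ on }[\tau_k,\varepsilon^{-(2k+1)}],\qquad L(f_t)+s(t)=o(\varepsilon^{2k+1})\ \text{ for } t\ge\varepsilon^{-(2k+1)}. \tag{15}$$

The case $k=0$ holds with $\tau_0=0$. Assume $(\mathrm S'_{k-1})$, fix $A>1$, and consider $t\in[\tau_{k-1},A\varepsilon^{-2k}]$. Integrating (3) with $p=T_{k-1}$ gives

$$\|f_t\|\le C_A,\qquad \int_0^t\!\!\int|x|^{2k}\,d\nu_{t'}\,dt'\le C_A. \tag{16}$$

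The coefficients of $U_t$ of degree less than $2k$ are $o(1)$ throughout this interval. Before time $\varepsilon^{-(2k-1)}$, this follows from the first part of (15) at level $k-1$. Afterwards it follows from the second part and (14) with $l=k-1$.

Let $Y_t$ be the homogeneous part of $U_t$ of degree $2k$. For each fixed small $\rho>0$, the inequality $U_t(\rho x)\ge0$ gives $Y_t(x)\ge-C_A\rho^2-o(1)$ on the cube. Hence $Y_t\ge-o(1)$, and

$$U_t(x)\ge\big(c-C\|f_t^>\|\big)|x|^{2k+2}-o(1).$$

As long as $\|f_t^>\|\le c/(2C)$, all zeros of $U_t$ are therefore within $o(1)$ of the origin. During that time,

$$\|\dot f_t^>\|\le C\varepsilon^{2k+2}+o(1)\int|x|^{2k}\,d\nu_t .$$

Initially $\|f^>_{\tau_{k-1}}\|=o(1)$. By (16) and continuity, $\|f_t^>\|=o(1)$ on the whole interval.

At $t=A\varepsilon^{-2k}$, apply (4) with $t_*=0$ and $p=T_k$. It gives $\|f_t\|\le C$ and $L(f_t)\le(C/A+o(1))\varepsilon^{2k}$, with $C$ independent of $A$. By (14) with $l=k$ and the bound on $f^>$,

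$$\|f_t-T_k\|\le C/A+o(1).$$

Letting $A\to\infty$ sufficiently slowly proves $(\mathrm S'_k)$.

**Counting.** Take $t=\varepsilon^{-(2k+1)}$. By (15) and (2), the moments of the rescaled $\nu_t$ up to order $2k$ converge to those of $X$. Its Gram matrix on polynomials of degree at most $k$ is thus positive definite. So its support has at least $\binom{k+d}d$ points.

Also by (15), $f_t-T_k\to0$ uniformly on the complex unit polydisk. The zeros of $U_t$ in the cube therefore tend to the origin, and $\nabla U_t\to\nabla(I-T_k)$ uniformly near the origin of $\mathbb C^d$. Component $b$ of the limit is $x_b^{2k+1}$ times a nonvanishing function.

We apply Rouché's theorem in several variables [22]: if holomorphic maps satisfy $|\Phi-\Phi_0|<|\Phi_0|$ on the boundary of a ball, they have the same finite number of zeros inside it, counted with multiplicity. So $\nabla U_t$ has $(2k+1)^d$ zeros in a fixed small ball. Every point of the support of $\nu_t$ is one of them, which proves (c). ∎
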